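\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The shortest memory of fractional iterated\\ Ornstein-Uhlenbeck processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Iterating Ornstein-Uhlenbeck operators on a fractional Brownian motion shortens the memory of the resulting process. We determine how far this can go when $H\neq1/2$. Fix the driving motion and the variance of the process, which together define a time scale $\tau$. We prove that, over all orders and all parameters, the infimum of the largest absolute correlation at lags $n\geq t$ is $\exp\{-(\kappa_*+o(1))(t/\tau)^{2/3}\}$ as $t\to\infty$. Here $\kappa_*=3(W(1/e)/4)^{1/3}\approx1.234$ and $W$ is Lambert's function. The optimal choice depends on $t$ and is asymptotically unique: about $0.322\,(t/\tau)^{2/3}$ iterations with a common parameter. We also find the optimal exponent when the order is restricted. For a single process, even a limit of infinitely many iterations, the best constant is $3/32^{1/3}\approx0.945$.
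\end{abstract}

AMS: 60G22, 60G10, 62M10

\section{Introduction}

Let us first recall the processes under study.

\begin{definition}
Let $B_H$ be a fractional Brownian motion on $\mathbb R$ with Hurst parameter $H\in(0,1)$, and put $T_\lambda(y)(t)=\int_{-\infty}^te^{-\lambda(t-s)}dy(s)$. Given $\sigma>0$ and positive numbers $\lambda_1,\dots,\lambda_p$, not necessarily distinct, the process $X=T_{\lambda_1}\circ\dots\circ T_{\lambda_p}(\sigma B_H)$ is called a fractional iterated Ornstein-Uhlenbeck process of order $p$, or FOU$(p)$.
\end{definition}

The iteration of the operators $T_\lambda$ comes from (Arratia et al, 2016). It was applied to $B_H$ with $H>1/2$ in (Kalemkerian, 2017) and (Kalemkerian \& Le\'on, 2019), and the case $H<1/2$ was added in (Kalemkerian, 2020). The process is stationary, centered and Gaussian. By formula (11) of the last work, $\mathbb E(X_0X_t)=\int e^{itx}f(x)dx$ with
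\begin{equation}\label{spec}
f(x)=\frac{\sigma^2\Gamma(2H+1)\sin(\pi H)}{2\pi}\,\frac{|x|^{-1-2H}}{F(ix)},
\end{equation}
where $F(y)=\prod_{j=1}^p(1-\lambda_j^2/y^2)$.

For $p=1$ and $H\ne1/2$ the auto-covariance has the order $t^{2H-2}$ (Cheridito et al, 2003), so the memory is long if $H>1/2$. The main finding of (Kalemkerian, 2017) is that a second iteration makes it short. It is noted in (Kalemkerian, 2022) that the decay becomes faster as $p$ grows. This agrees with the known rate $t^{2H-2p}$ for a fixed filter with $p$ vanishing moments; see for instance (Amblard \& Coeurjolly, 2011, Proposition 2).

These results concern a fixed filter. They do not tell how small the correlations beyond a given lag can be made by choosing $p$ and the $\lambda_j$, and we know of no earlier lower bound that is uniform in these choices. The difficulty is that the auto-covariance is a signed combination of $p$ terms. Short memory is itself the result of cancellation among them, and one has to limit the cancellation that arbitrarily many free parameters can produce.

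We solve this extremal problem on the logarithmic scale, for $H\neq1/2$ and fixed $\sigma$ and variance. The answer is a stretched exponential with exponent $2/3$, and we obtain its constant and the parameters that attain it. Section 2 contains the statements. Section 3 applies them to models with a single $\lambda$ and to limits of infinitely many iterations. The proofs are in Section 4 and the conclusions in Section 5.

Two ingredients are borrowed. The description of the limit processes is the classical closure argument of Laguerre and P\'olya (Hirschman \& Widder, 1955), in the variable $1/x$. Our integration contour is, after an inversion, a curve of the kind introduced in (Biane, 1997) for free convolutions and used for steepest descent in (Shcherbina, 2009).

\section{Definitions and properties}

From now on $H\in(0,1)\setminus\{1/2\}$ and $\sigma>0$ are fixed. We enlarge the family so that the lower bounds also cover its limits.

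\begin{definition}
A generalized FOU process is a stationary centered Gaussian process with spectral density (\ref{spec}), where now
\[
F(y)=e^{-a/y^2}\prod_j\Big(1-\frac{\lambda_j^2}{y^2}\Big),\qquad a\ge0,\quad \lambda_j>0,\quad 0<L:=a+\sum_j\lambda_j^2<\infty .
\]
The family $(\lambda_j)$ may be empty, finite or infinite. The order is the size of this family if $a=0$, and is $\infty$ if $a>0$. The time scale $\tau>0$ is defined by
\[
\mathbb V(X_0)=\frac{\sigma^2\Gamma(2H+1)}{2\Gamma(1-H)}\,\tau^{2H}.
\]
\end{definition}

Multiplying all the $\lambda_j$ of a FOU$(p)$ by a constant only changes the unit of time in its correlations, so some normalization is needed. We fix the variance, that is, we fix $\tau$.

For $1\le p\le\infty$, let $\mathcal F_p$ be the class of generalized FOU processes with time scale $\tau$ and order at most $p$. Write $\rho_X$ for the auto-correlation function. For integers $t\ge1$ put
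\[
S_X(t)=\max_{n\in\mathbb N,\ n\ge t}|\rho_X(n)|,\qquad E(t,p)=\inf_{X\in\mathcal F_p}S_X(t),\qquad N=N(t)=(t/\tau)^{2/3}.
\]
We denote by $Y^{(p)}$ the FOU$(p)$ process with time scale $\tau$ and $\lambda_1=\dots=\lambda_p$.

\begin{proposition}\label{basic}
\begin{enumerate}
\item In $\mathcal F_\infty$ we have $1\le L\tau^2\le\Gamma(1-H)^{1/H}$. Also $a\tau^2\le1$, with equality if and only if there are no $\lambda_j$.
\item The parameter of $Y^{(p)}$ satisfies $(\tau\lambda)^{2H}=\Gamma(p-H)/\Gamma(p)$. In particular $p\tau^2\lambda^2\to1$ as $p\to\infty$.
\item $\mathcal F_\infty$ is the closure of $\bigcup_{p<\infty}\mathcal F_p$ under convergence of finite-dimensional distributions.
\end{enumerate}
\end{proposition}

Property 2 is the variance formula of (Kalemkerian, 2022). Our first theorem treats orders up to $t^{2/3}$.

\begin{theorem}\label{small}
There is $C=C(H,\tau)$ such that, for all integers $t\geq1$ and $1\le p\le t^{2/3}$,
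\[
C^{-p}\,t^{2H}\Big(\frac{p^3}{t^2}\Big)^p\le E(t,p)\le S_{Y^{(p)}}(t)\le C^{p}\,t^{2H}\Big(\frac{p^3}{t^2}\Big)^p .
\]
\end{theorem}

This determines $\log E(t,p)$ asymptotically whenever $p=o(N)$. For larger orders the factor $C^p$ matters, and we need the distribution of the parameters. To $X\in\mathcal F_\infty$ and $t$ we attach the measure
\[
\nu_{X,t}=\tau^2\Big(a\,\delta_0+\sum_j\lambda_j^2\,\delta_{u_j}\Big),\qquad u_j=N\tau^2\lambda_j^2,
\]
on the compact space $[0,\infty]$. For $\Re y>0$ let
\[
k(u,y)=\frac1u\log\Big|1-\frac u{y^2}\Big|\quad(0<u<\infty),\qquad k(0,y)=-\Re\frac1{y^2},\qquad k(\infty,y)=0,
\]
and for a finite measure $\nu$ on $[0,\infty]$ let
\[
U_\nu(y)=\int k(u,y)\,d\nu(u),\qquad I(\nu)=\inf_{\xi>0}\Big(\xi+\sup_{\Re y=\xi}U_\nu(y)\Big).
\]
The next proposition is the main step. It gives the exact exponent for an arbitrary configuration of parameters.

\begin{proposition}\label{key}
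Let $t\to\infty$ along a sequence of integers, let $X^{(t)}\in\mathcal F_\infty$, and suppose that $\nu_{X^{(t)},t}\to\nu$ weakly on $[0,\infty]$. Then
\[
\frac1N\log S_{X^{(t)}}(t)\to-I(\nu).
\]
If $\nu([0,\infty))>0$, the same limit holds with $\sum_{n\ge t}|\rho_{X^{(t)}}(n)|$, or with the supremum over all real lags $\ge t$, in place of $S_{X^{(t)}}(t)$.
\end{proposition}

To state the solution of the extremal problem, define
\[
g(v)=\begin{cases}-\frac12\log(1-v/4),&0\le v\le3,\\ \log(v-1),&v\ge3,\end{cases}
\qquad
\kappa(\beta)=\min_{v>0}\Big(\frac1{\sqrt{\beta v}}+\beta g(v)\Big)\quad(0<\beta<\infty).
\]
Let $w=W(1/e)\approx0.27846$ be the positive root of $we^{1+w}=1$, and put
\[
\beta_*=\frac{(w/4)^{1/3}}{1+w}\approx0.3218,\qquad \kappa_*=3(w/4)^{1/3}\approx1.2341 .
\]
We will see that $\kappa(\beta_*)=\kappa_*$.

\begin{theorem}\label{main}
Let $p_t\in\mathbb N\cup\{\infty\}$ satisfy $p_t/N\to\beta\in(0,\infty]$ as $t\to\infty$, and put $\bar\beta=\min(\beta,\beta_*)$. Then
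\[
E(t,p_t)=\exp\{-(\kappa(\bar\beta)+o(1))N\}.
\]
In particular
\[
E(t,\infty)=\exp\{-(\kappa_*+o(1))(t/\tau)^{2/3}\}.
\]
Processes $X^{(t)}\in\mathcal F_{p_t}$ attain the exponent $\kappa(\bar\beta)$ if and only if $\nu_{X^{(t)},t}\to\delta_{1/\bar\beta}$. This holds for $Y^{(q_t)}$ with $q_t=\min(p_t,\lfloor\beta_*N\rfloor)$.
\end{theorem}

\begin{remark}
The optimality condition says that $(\bar\beta+o(1))N$ of the parameters are equal to $(1+o(1))\tau^{-1}(\bar\beta N)^{-1/2}$, while $a$ and the squares of all the others add up to $o(1)$.
\end{remark}

\begin{remark}
By the last part of Proposition \ref{key}, Theorem \ref{main} also holds for $\sum_{n\ge t}|\rho_X(n)|$, the tail of the series that defines short memory.
\end{remark}

\begin{remark}
The value $H=1/2$ has to be excluded, because the ordinary Ornstein-Uhlenbeck process has correlation $e^{-\lambda|t|}$. In the proofs the hypothesis enters through $\cos(\pi H)\ne0$.
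\end{remark}

\section{Applications}

\subsection{Models with a single $\lambda$}

It is reported in (Kalemkerian, 2022) that little is lost on real data by taking all the $\lambda_j$ equal. For the purpose of shortening the memory, Theorems \ref{small} and \ref{main} show that nothing is lost in the exponent. The order must be chosen with care, however.

\begin{corollary}\label{equal}
If $p_t\in\mathbb N$ and $p_t/N\to\beta\in(0,\infty]$, then $N^{-1}\log S_{Y^{(p_t)}}(t)\to-\kappa(\beta)$, where $\kappa(\infty):=3/32^{1/3}$. Moreover $\kappa(\beta)<\kappa_*$ for every $\beta\ne\beta_*$.
\end{corollary}

Thus too many iterations make the correlations larger again. Table 1 gives some values. The minimum that defines $\kappa(\beta)$ is attained at $v$ when $(\beta v)^{-3/2}=2g'(v)$.

\begin{center}
Table 1. The exponent of $Y^{(p)}$ for $p\sim\beta N$, rounded to three decimals.

\medskip
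\fbox{$\begin{array}{c|ccccccc}
v&2001&129&17&1+1/w&2&1&0\\ \hline
\beta&0.050&0.124&0.235&0.322&0.794&2.080&\infty\\
\kappa(\beta)&0.480&0.852&1.152&1.234&1.069&0.993&0.945
\end{array}$}
\end{center}

\subsection{One process for all lags}

The optimal process in Theorem \ref{main} changes with $t$. A fixed process cannot do as well, even after infinitely many iterations.

\begin{corollary}\label{fixed}
For every $X\in\mathcal F_\infty$,
\[
\lim_{t\to\infty}t^{-2/3}\log S_X(t)=-3(a/32)^{1/3}.
\]
Hence the fastest decay in $\mathcal F_\infty$ is $\exp\{-(3/32^{1/3}+o(1))(t/\tau)^{2/3}\}$. It is attained only by the process with spectral density proportional to $|x|^{-1-2H}e^{-1/(\tau x)^2}$.
\end{corollary}

\begin{remark}
If $a>0$, then $\int(1+x^2)^{-1}\log f(x)\,dx=-\infty$. This is Krein's condition for a stationary Gaussian process to be determined by its continuous-time past (Dym \& McKean, 1976). So a member of $\mathcal F_\infty$ whose correlations are $O(e^{-ct^{2/3}})$ for some $c>0$ is perfectly predictable.
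\end{remark}

\section{Proofs}

Put $\Pi(z)=e^{a\tau^2z}\prod_j(1+\tau^2\lambda_j^2z)$. After the substitution $z=(\tau x)^{-2}$ in the integral of (\ref{spec}), the definition of $\tau$ reads
\begin{equation}\label{norm}
\int_0^\infty\frac{z^{H-1}}{\Pi(z)}\,dz=\Gamma(H).
\end{equation}

\begin{proof}[Proof of Proposition \ref{basic}]
1. Insert in (\ref{norm}) the bounds $1+L\tau^2z\le\Pi(z)\le e^{L\tau^2z}$ and $\Pi(z)\ge e^{a\tau^2z}$. The last one is strict unless there are no $\lambda_j$.

2. For $Y^{(p)}$ the left side of (\ref{norm}) is a beta integral, equal to $(\tau\lambda)^{-2H}\Gamma(H)\Gamma(p-H)/\Gamma(p)$.

3. Take a sequence of processes of finite order. List the parameters of the $n$th one as $\lambda_{n,1}\ge\lambda_{n,2}\ge\cdots$, completing with zeros. By property 1, along a subsequence $L_n\to L$ and $\lambda_{n,j}\to\lambda_j$ for each $j$. Put $a=L-\sum\lambda_j^2\ge0$. Since $|\log(1+x)-x|\le x^2$ for $x\geq0$ and $\sum_{j>J}\lambda_{n,j}^4\le L_n^2/J$, we have $\Pi_n\to\Pi$ pointwise. As $\Pi_n(z)\ge1+z$, dominated convergence shows that the covariances converge to those of a member of $\mathcal F_\infty$.

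Conversely, given $X\in\mathcal F_\infty$, keep its first $n$ parameters and, if $a>0$, add $n$ copies of $\sqrt{a/n}$. The covariances converge in the same way, so the time scales $\tau_n$ tend to $\tau$. Multiplying the parameters by $\tau_n/\tau$ gives the required sequence.
\end{proof}

Let $\zeta=e^{i\pi/3}$, let $\mathcal R$ be the ray $\{r\zeta:r>0\}$, and let $Q$ be the open first quadrant. For a power series $h(z)=\sum_{j\ge0}c_jz^j$ with real coefficients we write $\|h\|=\sum|c_j|$. This norm is submultiplicative.

\begin{lemma}\label{repr}
Let $X\in\mathcal F_\infty$, $x\ge0$, $\Delta>0$ and $\|h\|<\infty$. Then
\begin{equation}\label{int}
\sum_{j\geq0}c_j\,\rho_X(x+j)=\frac{2(\tau\Delta)^{-2H}}{\Gamma(H)}\Re\Big(e^{i\pi H}\int_{\mathcal R}e^{-x\Delta y}\,\frac{h(e^{-\Delta y})}{F(\Delta y)}\,y^{-1-2H}dy\Big).
\end{equation}
If $x\ge t$ is an integer, the modulus of (\ref{int}) is at most $\|h\|\,S_X(t)$.
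\end{lemma}

\begin{proof}
For $h=1$ and $\Delta=1$, with the positive imaginary axis in place of $\mathcal R$, this is the spectral representation. If $\pi/3\le\arg y\le\pi/2$ and $r=|y|$, then $\Re(-y^{-2})\ge1/(2r^2)$. Hence
\begin{equation}\label{ray}
|1-u/y^2|\ge\max\Big(1+\frac u{2r^2},\frac u{r^2}\Big)\quad(u>0),\qquad |F(y)|\ge1+\frac L{2r^2}.
\end{equation}
An arc of radius $r$ in this sector therefore contributes $O(\min(r^{2-2H},r^{-2H}))$, and we may rotate the axis to $\mathcal R$. The general case follows by linearity and a change of scale. The last assertion is immediate from the left side of (\ref{int}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{small}]
We use Lemma \ref{repr} with $\Delta=1$. For $Y^{(p)}$ we have $\lambda^{-2}\le p\tau^2$, and (\ref{ray}) gives
\[
|\rho(n)|\le C\lambda^{-2p}\int_0^\infty e^{-nr/2}r^{2p-1-2H}dr\le C(p\tau^2)^p\,\Gamma(2p-2H)\,(2/n)^{2p-2H}.
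\]
The upper bound follows from $\Gamma(2p-2H)\le C(2p)^{2p}$.

Now let $X$ have order $q\le p$. Take $l=\lceil\sqrt p\,\rceil$ and $h(z)=\prod_{j\le q}(e^{-l\lambda_j}-z^l)$, so that $\|h\|\le2^p$. The function
\[
\frac{h(e^{-y})}{F(y)}=\prod_{j=1}^q\frac{e^{-l\lambda_j}-e^{-ly}}{l(y-\lambda_j)}\cdot\frac{(ly)^2}{l(y+\lambda_j)}
\]
is analytic and bounded for $\Re y>0$, and is $O(|y|^2)$ at $0$. We may therefore rotate $\mathcal R$ to the positive real axis. There the function is at least $(ly)^{2q}\exp\{-2l\sum_j(y+\lambda_j)\}$, by the mean value theorem and the inequality $1/x\ge e^{-x}$. For $p/t\le y\le2p/t$ we have $p^{3/2}/t\le ly\le4$. Also $p^{3/2}/t\le1$ and $l\sum\lambda_j\le2p\sqrt L$. Thus
\[
2^pS_X(t)\ge\frac{2|\cos\pi H|}{\Gamma(H)\tau^{2H}}\Big(\frac{p^3}{t^2}\Big)^pe^{-(8+4\sqrt L)p}\int_{p/t}^{2p/t}e^{-ty}y^{-1-2H}dy .
\]
The integral is at least $\frac12e^{-2p}(t/(2p))^{2H}$, and $L$ is bounded by Proposition \ref{basic}.
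\end{proof}

In the next two lemmas $\nu$ is a finite measure on $[0,\infty]$ and $\varepsilon\ge0$, with $\varepsilon+\nu([0,\infty))>0$. We write $y=\xi+i\eta$ and
\[
U(y)=U_\nu(y)+\varepsilon\log|1+1/y|,\qquad m(\xi)=\sup_{\Re y=\xi}U(y).
\]
The kernel $k$ is subharmonic in $y$, is at most $|y|^{-2}$, and is jointly continuous where $u\ne y^2$. So $U$ is subharmonic for $\xi>0$, even in $\eta$, and harmonic near every $y$ with $y^2\notin\operatorname{supp}\nu$. By (\ref{ray}) and Fatou's lemma, $U(r\zeta)\to\infty$ as $r\to0$.

\begin{lemma}\label{curve}
\begin{enumerate}
\item The supremum $m(\xi)$ is attained at exactly one point $\hat y(\xi)$ with $\eta\ge0$, and on that half-line $U$ increases towards $\hat y(\xi)$ from either side. The curve $\hat y$ is continuous and lies in the sector $0\le\arg y\le\pi/3$.
\item The function $m$ is nonnegative, convex and $C^1$, and $m(0+)=\infty$.
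\item Every open interval $J\subset(0,\infty)$ contains a point $\xi_0$ such that $U$ is harmonic near $y_0=\hat y(\xi_0)$,
\[
\nabla U(y_0)=(m'(\xi_0),0),\qquad\partial_\xi^2U(y_0)>0,
\]
and one of the following holds:

\emph{(complex case)} $\Im y_0>0$;

\emph{(real case)} $\hat y(\xi)=\xi$ for $\xi$ near $\xi_0$, and $\xi_0^2\notin\operatorname{supp}\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
The coordinates $b=\Re(1/y)$, $c=|y|^{-2}$ map $\{\xi>0,\eta\ge0\}$ onto the convex set $\{b>0,\ c\ge b^2\}$. In these coordinates
\[
k(u,y)=\frac1{2u}\sum_\pm\log(1\pm2b\sqrt u+uc),\qquad k(0,y)=c-2b^2,
\]
and $\log|1+1/y|=\frac12\log(1+2b+c)$. Hence $U$ is a concave function of $(b,c)$. The half-line $\Re y=\xi$ becomes the segment $b=\xi c$, $0<c\le\xi^{-2}$, on which
\begin{equation}\label{quad}
|1-u/y^2|^2=1+2uc+u(u-4\xi^2)c^2 .
\end{equation}
Along this segment each of the three functions vanishes at $c=0$, increases for $c\le1/(4\xi^2)$, and has a negative second derivative in the interior. The same is then true of $U$. By upper semicontinuity $U$ has a maximum on the segment. It is unique and positive, and it lies where $|y|\le2\xi$.

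The function $U$ is subharmonic and bounded above in each half-plane $\Re y\ge\xi>0$. So $m$ is convex by the three lines theorem, and in particular continuous. If $\xi_n\to\xi$, every limit point $y$ of $\hat y(\xi_n)$ satisfies $U(y)\ge\lim m(\xi_n)=m(\xi)$, so $\hat y$ is continuous. Also $m(\xi)\ge U(2\xi\zeta)\to\infty$ as $\xi\to0$.

To exclude corners of $m$, let $c_\pm=|\hat y(\xi\pm d)|^{-2}$ and $\theta_\pm=c_\mp/(c_++c_-)$. In the coordinates $(b,c)$, the convex combination of the points $\hat y(\xi\pm d)$ with weights $\theta_\pm$ lies on $b=\xi c$. Concavity gives
\[
m(\xi)\ge\theta_+m(\xi+d)+\theta_-m(\xi-d).
\]
Subtract $m(\xi)$, divide by $d$ and let $d\downarrow0$. Since $\theta_\pm\to1/2$, we get $m'(\xi+)\le m'(\xi-)$. Thus the convex function $m$ is $C^1$. This proves 1 and 2.

For 3, we may assume that $J$ has compact closure in $(0,\infty)$. Suppose first that $\Im\hat y(\xi_0)>0$ for some $\xi_0\in J$. At $y_0$ we have $\partial_\eta U=0$, and $\partial_\eta^2U<0$ because the second derivative in $c$ is negative. Harmonicity gives $\partial_\xi^2U(y_0)>0$. The function $m(\xi)-U(\xi+i\Im y_0)$ is nonnegative and vanishes at $\xi_0$, so $\partial_\xi U(y_0)=m'(\xi_0)$.

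Otherwise $\hat y(\xi)=\xi$ throughout $J$, and so $\partial_\eta U\le0$ for $\xi\in J$, $\eta>0$. In this region
\[
\partial_\eta U=\int_{\sqrt u\in J}\frac{\eta}{(\xi-\sqrt u)^2+\eta^2}\,\frac{d\nu(u)}u+\partial_\eta U_1,
\]
where $U_1$ is harmonic on the strip $\xi\in J$ and even in $\eta$. Integrate in $\xi$ over a compact interval $J_1\subset J$ and let $\eta\downarrow0$. The last term tends to $0$, and Fatou's lemma gives $\pi\int_{\sqrt u\in\operatorname{int}J_1}u^{-1}d\nu\le0$. So $\nu$ has no mass on $\{\sqrt u\in J\}$. Therefore $U$ is harmonic near $J$, and $U=m$, $\partial_\eta U=0$ on $J$. If $m''$ vanished on all of $J$, the analytic function $\partial_\xi U-i\partial_\eta U$ would be constant in $Q$, contradicting $U(r\zeta)\to\infty$ as $r\to0$. We take $\xi_0\in J$ with $m''(\xi_0)>0$.
\end{proof}

The curve $\hat y$ may touch the real axis, where $1/F$ has its poles. We lift it by putting $\hat y_\theta(\xi)=|\hat y(\xi)|\exp\{i\max(\theta,\arg\hat y(\xi))\}$.

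\begin{lemma}\label{path}
Let $s\ge1$ and $\Phi(y)=s\Re y+U(y)$. Suppose that $s\xi+m(\xi)>\ell$ for all $\xi\le\xi'$ (respectively, for all $\xi\ge\xi'$). Then there are arbitrarily small (respectively, large) $r$ such that, for all small $\theta>0$, a polygonal path in $Q\cap\{\Phi>\ell\}$ joins $\hat y_\theta(\xi')$ to $r\zeta$.
\end{lemma}

\begin{proof}
Each $k(u,re^{i\vartheta})$, and hence $U_\nu(re^{i\vartheta})$, is nondecreasing in $\vartheta\in[0,\pi/3]$. Let $r=|\hat y(\xi)|\in[\xi,2\xi]$. On the circular arc from $\hat y(\xi)$ to $r\zeta$ we then have
\[
\Phi\ge r/2+m(\xi)-\varepsilon\log(1+r),
\]
which tends to $\infty$ both as $\xi\to0$ and as $\xi\to\infty$. Follow $\hat y$ from $\xi'$ to a sufficiently small (large) $\xi$, and continue along this arc. The infimum of $\Phi$ on the resulting path exceeds $\ell$.

Now replace each argument $\vartheta$ on the path by $\max(\theta,\vartheta)$. This does not decrease $U_\nu$, and changes the other terms of $\Phi$ by $O(\theta)$. For small $\theta$ the new path lies in the open set $Q\cap\{\Phi>\ell\}$, where it can be replaced by a polygonal one.
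\end{proof}

\begin{proof}[Proof of Proposition \ref{key}]
We write $\nu_t=\nu_{X^{(t)},t}$ and omit the index $t$ from $F$, $\rho$, $S$ and $\lambda_j$. Take $\Delta=N/t=1/(\tau\sqrt N)$. Then $u_j=(\lambda_j/\Delta)^2$, the constant in (\ref{int}) is $2N^H/\Gamma(H)=e^{o(N)}$, and
\[
|F(\Delta y)|=e^{NU_{\nu_t}(y)}.
\]
By weak convergence, $U_{\nu_t}\to U_\nu$ uniformly on compact subsets of $Q$.

\smallskip
\emph{Step 1: the upper bound.} If $\nu([0,\infty))=0$, then $I(\nu)=0$ and it is enough that $S\le1$. Otherwise take $\varepsilon=0$, $s=1$ and $\ell<I(\nu)$. By Lemma \ref{path} and Cauchy's theorem, we can replace the part of $\mathcal R$ between $r_0\zeta$ and $r_1\zeta$ by a fixed polygonal path in $Q\cap\{\Phi>\ell\}$, with $r_0$ as small and $r_1$ as large as we wish. Call the new contour $\mathcal C$. Use (\ref{int}) with $h=1$ and sum a geometric series. Both $\sup_{x\ge t}|\rho(x)|$ and $\sum_{n\ge t}|\rho(n)|$ are at most
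\[
e^{o(N)}\int_{\mathcal C}e^{-N(\Re y+U_{\nu_t}(y))}\Big(1+\frac1{\Delta\Re y}\Big)|y|^{-1-2H}|dy| .
\]
The polygonal part contributes at most $e^{-N\ell+o(N)}$. So does the part beyond $r_1\zeta$ if $r_1>2\ell$, since $U_{\nu_t}\ge0$ on $\mathcal R$.

For the part near $0$, choose $u_0<\infty$ with $\nu([0,u_0))>0$. By (\ref{ray}) and the concavity of the logarithm, $k(u,r\zeta)\ge u_0^{-1}\log(1+u_0/(2r^2))$ for $u\le u_0$. So there is $c_0>0$ such that $e^{-NU_{\nu_t}(r\zeta)}\le(2r^2/u_0)^{c_0N}$ for all $r$ and all large $t$. This part is therefore also at most $e^{-N\ell+o(N)}$ if $r_0$ is small. Finally let $\ell\uparrow I(\nu)$.

\smallskip
\emph{Step 2: choice of a saddle point.} For the lower bound, fix $\varepsilon>0$, so that Lemmas \ref{curve} and \ref{path} apply whatever $\nu$ is. Let $\xi_1$ be the smallest minimizer of $\xi+m(\xi)$. Choose $\xi_0<\xi_1$ and $y_0$ as in Lemma \ref{curve}(3), and put
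\[
s=-m'(\xi_0)>1,\qquad \Phi(y)=s\Re y+U(y),\qquad M=\Phi(y_0)=\min_{\xi>0}\,(s\xi+m(\xi)).
\]
Since $m$ is $C^1$, we have $M\to\xi_1+m(\xi_1)$ as $\xi_0\uparrow\xi_1$. Since $\log|1+1/y|\le\log(1+1/\xi)$, the upper limit of $\xi_1+m(\xi_1)$ as $\varepsilon\downarrow0$ is at most $I(\nu)$. It is therefore enough to prove that
\begin{equation}\label{goal}
\liminf N^{-1}\log S\ge-M-\varepsilon\log2 .
\end{equation}

\emph{Step 3: choice of $h$.} The series
\[
h_1(z)=\frac{1-z}{1-e^{-\Delta}z}=1-\frac{(1-e^{-\Delta})z}{1-e^{-\Delta}z}
\]
has norm $2$, and $h_1(e^{-\Delta y})(1+1/y)\to1$ uniformly on bounded subsets of $\Re y>0$.

In the complex case put $h_2=1$, and let $D$ be a disc centered at $y_0$ with $\overline D\subset Q$.

In the real case $1/F(\Delta y)$ may still have poles close to $y_0$, and we cancel them. Let $J$ be an open interval around $\xi_0$, with compact closure in $(0,\infty)$, such that $\nu(\sqrt u\in\overline J)=0$. Put
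\[
h_2(z)=\prod_{j:\ \sqrt{u_j}\in J}(e^{-l\lambda_j}-z^l),\qquad l=\lceil1/\Delta\rceil .
\]
The number of factors is $N\int_{\sqrt u\in J}u^{-1}d\nu_t=o(N)$, so $\|h_2\|\leq e^{o(N)}$. Let $D$ be a disc centered at $\xi_0$, of radius less than $1$, with $\overline D\cap\mathbb R\subset J$. Each $\mu=\sqrt{u_j}\in J$ contributes to $h_2(e^{-\Delta y})/F(\Delta y)$ the factor
\[
\frac{e^{-l\Delta\mu}-e^{-l\Delta y}}{y-\mu}\cdot\frac{y^2}{y+\mu}.
\]
As $l\Delta\to1$, this factor is analytic on $\overline D$, and its modulus there lies between two positive constants independent of $\mu$ and of large $t$. The restriction of $\nu_t$ to $\{\sqrt u\notin J\}$ still converges to $\nu$, and $k$ is continuous on the product of that compact set with $\overline D$.

In both cases put $h=h_1^{\lfloor\varepsilon N\rfloor}h_2$, $x=\lceil st\rceil$ and
\[
G(y)=e^{-x\Delta y}\,\frac{h(e^{-\Delta y})}{F(\Delta y)} .
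\]
Then $\|h\|\le2^{\varepsilon N}e^{o(N)}$. By the above and (\ref{ray}), for large $t$:
\begin{itemize}
\item[(a)] $G$ is analytic in $Q\cup D$ and has no zeros in $D$. In the real case it is real on $D\cap\mathbb R$.
\item[(b)] $-N^{-1}\log|G|\to\Phi$ uniformly on $D$, and $|G|\le e^{-N\Phi+o(N)}$ uniformly on compact subsets of $Q$.
\item[(c)] $|G(r\zeta)|\le e^{o(N)}e^{-Nr/2}\min(2r,2)^{\lfloor\varepsilon N\rfloor}$ uniformly in $r>0$.
\end{itemize}
For fixed $v\ge0$ let $v_t=\Delta\lceil v/\Delta\rceil$, which tends to $v$, and put
\[
A(v)=\int_{\mathcal R}G(y)\,e^{-v_ty}\,y^{-1-2H}dy .
\]
Lemma \ref{repr}, at the integer lag $x+\lceil v/\Delta\rceil\geq t$, gives
\begin{equation}\label{dual}
|\Re(e^{i\pi H}A(v))|\le2^{\varepsilon N}e^{o(N)}S .
\end{equation}

\emph{Step 4: evaluation of $A(v)$.} On $D$ write $G=e^{-N\phi_t}$ and $\Phi=\Re\phi$, with $\phi_t$ and $\phi$ analytic. By (b), $\phi_t'\to\phi'$ locally uniformly. By Lemma \ref{curve}(3), $\phi'(y_0)=0$ and $\Re\phi''(y_0)>0$. After shrinking $D$, we may assume that $\Re\phi_t''\ge c_1>0$ on $D$ for large $t$. By Hurwitz's theorem, $\phi_t'$ then has a single zero $y_t$ in $D$, and $y_t\to y_0$. In the real case $y_t$ is real, by symmetry.

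Take $d>0$ so small that the four points $y_0\pm d$ and $\hat y(\xi_0\pm d)$ lie in $D$. We have $\Phi(y_0\pm d)>M$, so we can choose $\ell$ with $M<\ell<\Phi(y_0\pm d)$. By convexity, $s\xi+m(\xi)>\ell$ whenever $|\xi-\xi_0|\ge d$.

We deform $\mathcal R$, within the simply connected set $Q\cup D$, into a contour containing the horizontal segment $[y_t-d,y_t+d]$. Join its endpoints to $y_0\pm d$, then vertically to $\hat y(\xi_0\pm d)$, and then to $\hat y_\theta(\xi_0\pm d)$. For large $t$ and small $\theta$ these pieces lie in $D\cap\{\Phi>\ell\}$, by Lemma \ref{curve}(1) and the continuity of $\Phi$ on $D$. Continue along the paths of Lemma \ref{path} to $r_0\zeta$ and $r_1\zeta$, and then along $\mathcal R$ to $0$ and $\infty$. If $r_0$ is small and $r_1$ is large, (b) and (c) show that everything outside the horizontal segment contributes at most $e^{-N\ell+o(N)}$.

On the segment, $\Re(\phi_t(y)-\phi_t(y_t))\ge c_1|y-y_t|^2/2$. Substituting $y=y_t+z/\sqrt N$ and using dominated convergence, we get
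\[
A(v)=Z\,(e^{-vy_0}+o(1)),\qquad Z=G(y_t)\,y_0^{-1-2H}\sqrt{\frac{2\pi}{N\phi''(y_0)}},\qquad|Z|=e^{-NM+o(N)} .
\]

It remains to see that taking real parts loses nothing. In the real case $Z$ is real, so $|\Re(e^{i\pi H}A(0))|=(|\cos\pi H|+o(1))|Z|$, and $\cos\pi H\ne0$. In the complex case take $v=0$ and $v=\pi/(2\Im y_0)$. The corresponding values of $e^{-vy_0}$ are $1$ and $-ie^{-v\xi_0}$. For each large $t$, at least one of the two numbers $|\Re(e^{i\pi H}A(v))|$ therefore exceeds a fixed positive multiple of $|Z|$. In both cases (\ref{dual}) yields (\ref{goal}).
\end{proof}

\begin{lemma}\label{mass}
Let $\nu$ be a weak limit as in Proposition \ref{key}. Then $\nu([0,\infty))\le1$, and equality implies $\nu(\{\infty\})=0$. If $X^{(t)}\in\mathcal F_{p_t}$ and $p_t/N\to\beta<\infty$, then $\int u^{-1}d\nu\le\beta$.
\end{lemma}

\begin{proof}
Let $u_0\in(0,\infty)$ not be an atom of $\nu$. The parameters with $u_j\le u_0$ satisfy $\tau^2\lambda_j^2\le u_0/N\to0$. So the product of their factors in $\Pi_t(z)$, together with $e^{a\tau^2z}$, tends to $e^{\nu([0,u_0])z}$. The product of the other factors is at least $1+\nu_t((u_0,\infty])z$. Letting $t\to\infty$ and then $u_0\to\infty$,
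\[
\liminf\Pi_t(z)\ge e^{\nu([0,\infty))z}\,(1+\nu(\{\infty\})z).
\]
Since $\Pi_t(z)\ge1+z$, the reverse Fatou lemma applies in (\ref{norm}) and gives
\[
\Gamma(H)\le\int_0^\infty\frac{z^{H-1}e^{-\nu([0,\infty))z}}{1+\nu(\{\infty\})z}\,dz .
\]
This proves the first assertion. The second follows from $\int u^{-1}d\nu_t\le p_t/N$ and the lower semicontinuity of $\nu\mapsto\int u^{-1}d\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
With $v=u/\xi^2$ and $x=\xi^2c\in(0,1]$, the right side of (\ref{quad}) is $1+2vx+v(v-4)x^2$. For $v\le3$ its maximum is $4/(4-v)$, at $x=1/(4-v)$. For $v\ge3$ it is $(v-1)^2$, at $x=1$. Also $k(0,y)=(x-2x^2)/\xi^2$. Therefore
\begin{equation}\label{sup}
\sup_{\Re y=\xi}k(u,y)=\frac{g(u/\xi^2)}u\quad(0<u<\infty),\qquad\sup_{\Re y=\xi}k(0,y)=\frac1{8\xi^2}.
\end{equation}
In particular $I(\delta_{1/\beta})=\kappa(\beta)$ for $0<\beta<\infty$.

The function $v\mapsto((v-1)/2)^{2/3}/v$ decreases to $0$ on $[3,\infty)$, and equals $\beta_*$ at $v_*=1+1/w>3$. So it takes the value $\bar\beta$ at a unique $v_0\ge v_*$. Put $\xi_0=(\bar\beta v_0)^{-1/2}$, so that $\xi_0^3=2/(v_0-1)$. Then $\xi_0$ is a critical point of $\xi+\bar\beta g(1/(\bar\beta\xi^2))$, which is convex by Lemma \ref{curve}. Hence
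\[
\kappa(\bar\beta)=\xi_0+\bar\beta\log(v_0-1).
\]
Since $\log(1/w)=1+w$, this gives $\kappa(\beta_*)=(2w)^{1/3}+(w/4)^{1/3}=\kappa_*$.

The tangent to $g$ at $v_0$ is $\alpha_0+\alpha_1v$, with
\[
\alpha_0=\log(v_0-1)-\frac{v_0}{v_0-1},\qquad\alpha_1=\frac1{v_0-1}.
\]
If $\bar\beta=\beta_*$, then $\alpha_0=0$ and $\alpha_1=w>1/8$. If $\bar\beta<\beta_*$, then $\alpha_0>0$. We claim that
\begin{equation}\label{tangent}
g(v)\le\alpha_0+\alpha_1v\quad\text{for }v>0,\text{ with equality only at }v=v_0 .
\end{equation}
On $[3,\infty)$ this follows from strict concavity. On $[0,3]$ the function $g$ is convex, and the inequality holds at $0$ and is strict at $3$. This proves the claim.

Now take any $X^{(t)}\in\mathcal F_{p_t}$. The masses of the measures $\nu_{X^{(t)},t}$ are bounded by Proposition \ref{basic}, so every subsequence has a further subsequence that converges to some $\nu$. By Lemma \ref{mass}, if $\beta<\beta_*$ then $\nu(\{0\})=0$ and $\int u^{-1}d\nu\le\bar\beta$. If $\beta\geq\beta_*$, then $\alpha_0=0$ and $\alpha_1>1/8$. In either case (\ref{sup}), (\ref{tangent}) and Lemma \ref{mass} give
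\begin{align*}
I(\nu)&\le\xi_0+\int\sup_{\Re y=\xi_0}k(u,y)\,d\nu(u)\le\xi_0+\alpha_0\bar\beta+\frac{\alpha_1}{\xi_0^2}\,\nu([0,\infty))\\
&\le\xi_0+\bar\beta(\alpha_0+\alpha_1v_0)=\kappa(\bar\beta).
\end{align*}
Equality requires that $\nu([0,\infty))=1$ and that this mass be concentrated at $u=v_0\xi_0^2=1/\bar\beta$. By Lemma \ref{mass}, it then forces $\nu=\delta_{1/\bar\beta}$.

Proposition \ref{key} now shows that $\liminf N^{-1}\log S_{X^{(t)}}(t)\ge-\kappa(\bar\beta)$, and that the sequence converges to $-\kappa(\bar\beta)$ exactly when $\nu_{X^{(t)},t}\to\delta_{1/\bar\beta}$. Since the processes $X^{(t)}$ were arbitrary, the lower bound holds for $E(t,p_t)$. Finally, the measure attached to $Y^{(q_t)}$ is $q_t\tau^2\lambda^2\,\delta_{N\tau^2\lambda^2}$. It converges to $\delta_{1/\bar\beta}$ by Proposition \ref{basic}(2), because $q_t/N\to\bar\beta$.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{equal} and \ref{fixed}]
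By (\ref{sup}), for $\alpha,\alpha'\ge0$,
\[
I(\alpha\delta_0+\alpha'\delta_\infty)=\inf_{\xi>0}\Big(\xi+\frac\alpha{8\xi^2}\Big)=3(\alpha/32)^{1/3}.
\]
In Corollary \ref{equal} the measures converge to $\delta_{1/\beta}$, with $1/\infty=0$, and Proposition \ref{key} gives the limit. The strict inequality is the uniqueness statement of Theorem \ref{main} for unrestricted order.

For a fixed $X$, each $u_j$ tends to $\infty$ with $t$, and $\sum\lambda_j^2<\infty$. Hence $\nu_{X,t}\to a\tau^2\delta_0+(L-a)\tau^2\delta_\infty$. Corollary \ref{fixed} follows from Proposition \ref{key} and Proposition \ref{basic}(1).
\end{proof}

\section{Conclusions}

For $H\ne1/2$, with the driving motion and the variance fixed, iteration shortens the memory only up to a definite limit. No order and no choice of parameters brings all the correlations beyond lag $t$ below $\exp\{-(\kappa_*+o(1))(t/\tau)^{2/3}\}$ in modulus, and about $\beta_*(t/\tau)^{2/3}$ iterations with a single $\lambda$ reach this bound. For a fixed process in the closure of the family, the best constant drops from $\kappa_*\approx1.234$ to $3/32^{1/3}\approx0.945$. In the unit of time $\tau$, none of these constants depends on $H$. Our results for unrestricted order are on the logarithmic scale; we have not determined the subexponential factor in $E(t,\infty)$.

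\section{References}

\begin{enumerate}
\item Amblard, P.-O. \& Coeurjolly, J.-F. ``Identification of the multivariate fractional Brownian motion'', arXiv:1102.2872, 2011.

\item Arratia, A., Caba\~na, A. \& Caba\~na, E. ``A construction of continuous-time ARMA models by iterations of Ornstein-Uhlenbeck processes'', \textit{SORT}, 40(2): 267-302, 2016.

\item Biane, P. ``On the free convolution with a semi-circular distribution'', \textit{Indiana Univ. Math. J.}, 46: 705-718, 1997.

\item Cheridito, P., Kawaguchi, H. \& Maejima, M. ``Fractional Ornstein-Uhlenbeck processes'', \textit{Electronic Journal of Probability}, 8(3): 1-14, 2003.

\item Dym, H. \& McKean, H. P. ``Gaussian Processes, Function Theory, and the Inverse Spectral Problem'', Academic Press, 1976.

\item Hirschman, I. I. \& Widder, D. V. ``The Convolution Transform'', Princeton University Press, 1955.

\item Kalemkerian, J. ``Fractional iterated Ornstein-Uhlenbeck processes'', arXiv:1709.07143, 2017.

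\item Kalemkerian, J. ``Modelling and parameter estimation for discretely observed fractional iterated Ornstein-Uhlenbeck processes'', arXiv:2004.10369, 2020.

\item Kalemkerian, J. ``Parameter estimation for the FOU($p$) process with the same lambda'', arXiv:2202.00642, 2022.

\item Kalemkerian, J. \& Le\'on, J. R. ``Fractional iterated Ornstein-Uhlenbeck processes'', \textit{ALEA, Lat. Am. J. Probab. Math. Stat.}, 16: 1105-1128, 2019.

\item Shcherbina, T. ``On universality of bulk local regime of the deformed Gaussian unitary ensemble'', \textit{J. Math. Phys. Anal. Geom.}, 5: 396-433, 2009.
\end{enumerate}

\end{document}
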